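# Counterfactual Regret Bounds by Forcing the First Move

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization is a standard method for solving extensive games with imperfect information. It rests on a theorem of Zinkevich, Johanson, Bowling, and Piccione: a player's overall regret is at most the sum of her positive immediate counterfactual regrets. In this paper we give a short proof of that theorem. We take an information set where the player moves for the first time and make her best action there compulsory. This subtracts exactly one counterfactual regret from the overall regret, and leaves a smaller game whose counterfactual regrets are unchanged. The theorem therefore serves as its own induction hypothesis, with no subtree regrets, sequence form, or reach-weighted identity. We also derive the original convergence bound, with its original constant.

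## 1 Introduction

Extensive games describe players who act in sequence and see only part of what has happened. The number of pure strategies in such a game can be exponential in its size, so a practical learning algorithm cannot treat them one by one. Zinkevich et al. [1] showed that it suffices to control one local quantity, the counterfactual regret, at each information set. This is their Theorem 3, and their Theorem 4 is the resulting rate of convergence.

The theorem has been proved in several ways. The original argument introduces a second, "full" counterfactual regret for the part of the game below an information set, and bounds it recursively. Gibson [2] and Zhou et al. [3] sharpen the bound to an identity, weighted by the reach probabilities of the comparison strategy. Farina and coauthors derive it from a recursion on subtrees [4], and from rules for composing regret minimizers over convex sets [5, 6]. The shortest route we know is by telescoping, either along histories, as in the performance difference lemma [7, 8], or through hybrid strategies that change one layer at a time [9]. Each of these proofs first establishes a more detailed statement and then deduces the theorem.

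In this paper we prove the theorem directly, by induction on the game. Changing one decision at a time is an old idea, familiar from the hybrid argument and from the one-shot deviation principle [10]. Our contribution is to write each change into the rules of the game. The decision being changed is then always the player's first, and at a first decision counterfactual regret is an ordinary difference of payoffs. We have not seen the theorem proved this way elsewhere.

We first fix notation and state the results, numbering Theorems 2–4 as in [1]. An example and a comparison with earlier proofs follow. The proofs are in the appendix.

## 2 Extensive Games, Perfect Recall, and Regret

An extensive game is played on a tree. A player may not know which node has been reached, so her nodes are grouped into sets on which she has to behave identically.

**Definition 1** *(see [11]) A **finite extensive game** consists of:*

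- *A finite rooted tree of **histories**. At a nonterminal history $h$, each action $a\in A(h)$ leads to a child $ha$. A path from the root to a leaf is a **play**.*
- *An assignment of each nonterminal history to a player or to **chance**. Chance acts with fixed probabilities.*
- *For each player $i$, a partition $\mathcal I_i$ of her histories into **information sets**. All histories in $I\in\mathcal I_i$ have the same actions $A(I)$.*
- *For each player $i$, a real **utility** $u_i$ on the leaves.*

Write $\Delta_{u,i}=\max u_i-\min u_i$ and $|A_i|=\max_{I\in\mathcal I_i}|A(I)|$.

Fix a player $i$. The **record** of a history $h$ lists, in order, the pairs (information set, action) for her moves strictly before $h$. She has **perfect recall** if, for each $I\in\mathcal I_i$, all histories in $I$ have the same record. In that case no play meets $I$ twice, since the later visit would have a longer record.

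We assume throughout that player $i$ has perfect recall. Except in Theorem 2, we assume nothing about the other players' number, recall, or utilities.

### 2.1 Strategies

A **strategy** $\sigma_i$ gives a distribution $\sigma_i(I)$ on $A(I)$ for each $I\in\mathcal I_i$. A **profile** $\sigma=(\sigma_i,\sigma_{-i})$ gives a strategy to every player. Let $u_i(\sigma)$ be the expected utility under $\sigma$, and $u_i(\sigma,h)$ the expected utility when play starts at $h$. The profile $\sigma|_{I\to a}$ plays $a$ at $I$ and follows $\sigma$ elsewhere.

The probability of reaching $h$ is the product of the action probabilities on the path to $h$. Let $\pi_i^\sigma(h)$ collect player $i$'s factors and $\pi_{-i}^\sigma(h)$ all the others, including those of chance. By perfect recall, $\pi_i^\sigma$ is constant on each $I\in\mathcal I_i$, and we call this constant $\pi_i^\sigma(I)$.

Player $i$ **plays to reach** $I$ if she takes the actions in its record. Each $h\in I$ is then reached with probability $\pi^\sigma_{-i}(h)$. These events are disjoint, so

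$$\pi^\sigma_{-i}(I):=\sum_{h\in I}\pi^\sigma_{-i}(h)\le 1. \tag{1}$$

### 2.2 Regret and Equilibrium

Suppose the game is played $T$ times, with profiles $\sigma^1,\dots,\sigma^T$. The **average overall regret** of player $i$ is

$$R_i^T=\max_{\sigma_i^*}\frac1T\sum_{t=1}^T u_i(\sigma_i^*,\sigma_{-i}^t)\;-\;\frac1T\sum_{t=1}^T u_i(\sigma^t). \tag{2}$$

Her **average strategy** plays at $I$ the average of the $\sigma_i^t(I)$ with weights $\pi_i^{\sigma^t}(I)$, and is arbitrary there if all the weights vanish. The following standard fact explains the interest in regret (see [4] for a proof). None of our proofs uses it.

**Theorem 2** *In a two-player zero-sum game with perfect recall, if $R_1^T,R_2^T\le\epsilon$, then neither player can gain more than $2\epsilon$ by deviating from the pair of average strategies.*

## 3 Counterfactual Regret and Forced Moves

We recall the definitions of [1]. The **counterfactual utility** $u_i(\sigma,I)$ is player $i$'s expected utility given that $I$ is reached, when she plays to reach $I$ and $\sigma$ governs all other moves. It is thus the average of $u_i(\sigma,h)$ over $h\in I$ with weights $\pi_{-i}^\sigma(h)$. The counterfactual regret for action $a$ in round $t$ is

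$$
\begin{aligned}
r^t(I,a)&=\pi_{-i}^{\sigma^t}(I)\,\bigl(u_i(\sigma^t|_{I\to a},I)-u_i(\sigma^t,I)\bigr)\\
&=\sum_{h\in I}\pi_{-i}^{\sigma^t}(h)\,\bigl(u_i(\sigma^t,ha)-u_i(\sigma^t,h)\bigr),
\end{aligned} \tag{3}
$$

taken to be zero when $\pi_{-i}^{\sigma^t}(I)=0$. Its average and the **immediate counterfactual regret** are

$$R_i^T(I,a)=\frac1T\sum_{t=1}^T r^t(I,a),\qquad R^T_{i,\mathrm{imm}}(I)=\max_{a\in A(I)}R_i^T(I,a).$$

A superscript $+$ denotes the positive part. The main theorem can now be stated.

**Theorem 3** *(Zinkevich et al. [1]) For every sequence of profiles,*

$$R_i^T\le\sum_{I\in\mathcal I_i}R^{T,+}_{i,\mathrm{imm}}(I).$$

The proof, in Appendix A.1, rests on two observations. At her first move, the player need do nothing to reach her information set, so her counterfactual regret for an action is the actual gain from switching to it. At a later move, counterfactual regret already assumes that she took the actions leading there, so making one of them compulsory changes nothing.

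The algorithm of [1] controls each term of the sum by **regret matching** [12, 13]. Starting from any $\sigma_i^1$, it sets

$$\sigma_i^{t+1}(I)(a)=\frac{R_i^{t,+}(I,a)}{\sum_{b\in A(I)}R_i^{t,+}(I,b)}, \tag{4}$$

and uses the uniform distribution when the denominator is zero.

**Theorem 4** *(Zinkevich et al. [1]) If player $i$ follows Equation 4, then, whatever the others do, $R^T_{i,\mathrm{imm}}(I)\le\Delta_{u,i}\sqrt{|A_i|/T}$ for every $I\in\mathcal I_i$, and*

$$R_i^T\le\Delta_{u,i}\,|\mathcal I_i|\sqrt{|A_i|/T}.$$

The proof is in Appendix A.3. It combines Theorem 3 with the usual analysis of regret matching, which we include so that nothing is taken on trust.

Forcing moves also yields the known exact form of Theorem 3, as we show in Appendix A.4.

**Corollary 5** *(see [2, 3]) For every strategy $\sigma_i^*$,*

$$\frac1T\sum_{t=1}^T\bigl(u_i(\sigma_i^*,\sigma^t_{-i})-u_i(\sigma^t)\bigr)=\sum_{I\in\mathcal I_i}\pi_i^{\sigma^*}(I)\sum_{a\in A(I)}\sigma_i^*(I)(a)\,R_i^T(I,a).$$

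## 4 Illustration in Poker

Two players ante one chip each, and a bet is one chip. Player $i$ holds a queen, and her opponent holds a jack or a king with equal probability. At information set $I$ she bets or checks. If she checks and he bets, she calls or folds at information set $J$.

Take $T=1$. The opponent calls only with the king, and always bets after a check. Player $i$ bets at $I$ and would fold at $J$, so she earns $-\tfrac12$. Her best response is to check and call, which earns $0$. Her overall regret is $\tfrac12$.

Make the check compulsory. Her payoff falls to $-1$, a change of $R_i^1(I,\text{check})=-\tfrac12$. Her counterfactual regret for calling at $J$ is $1$ in both games. In the original game, switching to a call gained nothing, because she never reached $J$. In the new game $J$ is her first decision, and the switch gains the whole chip. Forcing the call leaves her with no decisions and no regret, so

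$$R_i^1=R_i^1(I,\text{check})+R_i^1(J,\text{call})=-\tfrac12+1.$$

## 5 Comparison with Earlier Proofs

One way to compare proofs is by what they must establish before reaching the theorem. Table 1 lists this for each approach.

| Approach | Added objects | Intermediate result |
|---|---|---|
| Subtree recursion [1, 2, 4] | Subtree regrets, successor sets | A recursion linking a set to all its successors |
| Composition [5, 6] | Sequence form, modified losses | Composition bounds, and agreement of local losses with counterfactual values |
| Telescoping [7, 8, 9] | Reach weights of the comparison strategy | A weighted decomposition over the whole game |
| Forcing (this paper) | The game with one forced move | Forcing removes one term and preserves the surviving ones |

Table 1: Ingredients of proofs of Theorem 3.

The closest competitor is telescoping along histories. That argument expands the payoff difference as a sum over all histories, shows that the terms of chance and the opponents vanish, factors the remaining reach probabilities, and regroups by information set. It then averages over rounds to obtain Corollary 5, and finally bounds the weights.

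Our proof needs a payoff difference only for a single first move, where it is the definition (3). In place of the other steps, it checks that the smaller game has the same counterfactual regrets, which takes no calculation. The two proofs are related: unrolled, our induction is a hybrid argument like that of [9], and the saving over telescoping is smaller than the saving over the other approaches. It consists in never having to state or prove the weighted decomposition.

## 6 Conclusion

We proved the counterfactual regret theorem by removing the player's decisions from the game, always starting with one that she makes first. The inductive step consists of two equalities and needs no strengthened hypothesis. Together with regret matching, it gives the convergence bound of [1] in full.

## References

[1] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *Neural Information Processing Systems*, 2007.

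[2] R. Gibson. Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034, 2013.

[3] Y. Zhou, T. Ren, J. Li, D. Yan, and J. Zhu. Lazy-CFR: fast and near-optimal regret minimization for extensive games with imperfect information. arXiv:1810.04433, 2018.

[4] G. Farina, C. Kroer, and T. Sandholm. Online convex optimization for sequential decision processes and extensive-form games. In *AAAI Conference on Artificial Intelligence*, 2019.

[5] G. Farina, C. Kroer, and T. Sandholm. Regret circuits: composability of regret minimizers. In *International Conference on Machine Learning*, 2019.

[6] G. Farina, C. K. Ling, F. Fang, and T. Sandholm. Efficient regret minimization algorithm for extensive-form correlated equilibrium. In *Neural Information Processing Systems*, 2019.

[7] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

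[8] Y. Tian, Q. Gong, and T. Jiang. Joint policy search for multi-agent collaboration with imperfect information. In *Neural Information Processing Systems*, 2020.

[9] Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. arXiv:2202.01752, 2022.

[10] E. Hendon, H. J. Jacobsen, and B. Sloth. The one-shot-deviation principle for sequential rationality. *Games and Economic Behavior*, 12:274–282, 1996.

[11] M. Osborne and A. Rubinstein. *A Course in Game Theory*. MIT Press, 1994.

[12] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[13] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68:1127–1150, 2000.

## A Appendix

### A.1 Proof of Theorem 3

We induct on $|\mathcal I_i|$. If player $i$ never moves, both sides are zero. Otherwise, let $I$ contain a shortest history at which she moves. By perfect recall, every history in $I$ has an empty record. Since no play meets $I$ twice, the expression maximized in (2) is affine in $\sigma_i^*(I)$, so some maximizer plays a single action $a$ at $I$.

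**Force $a$:** at each history in $I$, delete the other actions and everything below them, and let chance play $a$ with probability 1. Restrict the information sets and the profiles $\sigma^t$ to what remains. A hat marks regrets in this new game.

*The overall regret loses one term.* The maximum in (2) is unchanged, by the choice of $a$. The payoff in round $t$ changes from $u_i(\sigma^t)$ to $u_i(\sigma^t|_{I\to a})$. This change is the sum (3): player $i$ has not moved before $h\in I$, so $\pi_{-i}^{\sigma^t}(h)$ is the actual probability of reaching $h$. Hence

$$R_i^T=R_i^T(I,a)+\hat R_i^T. \tag{5}$$

*The surviving counterfactual regrets are unchanged.* A history is deleted exactly when its record contains $(I,b)$ for some $b\ne a$. So each other set $J\in\mathcal I_i$ is either deleted whole or kept whole. If $J$ is kept, the game below it is untouched, because $I$ follows no move of player $i$. The weights $\pi_{-i}^{\sigma^t}(h)$ for $h\in J$ are also unchanged, because the new chance move has probability 1. By (3),

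$$\hat R_i^T(J,b)=R_i^T(J,b)\qquad\text{for all }b\in A(J). \tag{6}$$

In the new game player $i$ has fewer information sets. She still has perfect recall, since surviving records merely lose the entry $(I,a)$ where it occurred. The induction hypothesis and (6) give $\hat R_i^T\le\sum_{J\ne I}R^{T,+}_{i,\mathrm{imm}}(J)$. As $R_i^T(I,a)\le R^{T,+}_{i,\mathrm{imm}}(I)$, the theorem follows from (5). ■

### A.2 Regret Matching

The next lemma is the standard potential argument going back to [12, 13]. Norms are Euclidean, and positive parts are taken coordinatewise.

**Lemma 6** *Let $S^0=0$ and $S^t=S^{t-1}+r^t$ in $\mathbf R^n$. If $(S^{t-1})^+\cdot r^t=0$ for every $t$, then $\|(S^T)^+\|^2\le\sum_{t=1}^T\|r^t\|^2$.*

**Proof:** For real $x$ and $y$ we have $(x+y)^+\le|x^++y|$. Therefore

$$\|(S^t)^+\|^2\le\|(S^{t-1})^++r^t\|^2=\|(S^{t-1})^+\|^2+\|r^t\|^2.$$

Sum over $t$. ■

### A.3 Proof of Theorem 4

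Fix $I$ and take $r^t=r^t(I,\cdot)$, so that $S^t=tR_i^t(I,\cdot)$. For $h\in I$, the value $u_i(\sigma^t,h)$ is the average of the $u_i(\sigma^t,ha)$ under $\sigma_i^t(I)$. Thus (3) gives $\sigma_i^t(I)\cdot r^t=0$. By (4), $(S^{t-1})^+$ is a multiple of $\sigma_i^t(I)$, possibly zero, so Lemma 6 applies. By (1) and (3), every coordinate of $r^t$ has absolute value at most $\Delta_{u,i}$. Hence

$$R^{T,+}_{i,\mathrm{imm}}(I)\le\frac{\|(S^T)^+\|}{T}\le\Delta_{u,i}\sqrt{|A_i|/T}.$$

This proves the first bound, and Theorem 3 then gives the second. ■

### A.4 Proof of Corollary 5

First let $s$ be a pure strategy. Repeat the forcing step of Appendix A.1 until player $i$ has no moves left, each time forcing the action $s(I)$. The payoffs of $s$ never change, so (5) holds for regret measured against $s$. Equation 6 holds whichever action is forced. The information sets that get forced are exactly those whose records agree with $s$, and the rest are deleted. Therefore

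$$\frac1T\sum_{t=1}^T\bigl(u_i(s,\sigma_{-i}^t)-u_i(\sigma^t)\bigr)=\sum_{I:\ \pi_i^s(I)=1}R_i^T(I,s(I)).$$

For general $\sigma_i^*$, draw each $s(I)$ independently from $\sigma_i^*(I)$ and take expectations. No play meets an information set of player $i$ twice, so $u_i(s,\sigma^t_{-i})$ has mean $u_i(\sigma_i^*,\sigma^t_{-i})$. For the same reason, the event that $\pi_i^s(I)=1$ and $s(I)=a$ has probability $\pi_i^{\sigma^*}(I)\,\sigma_i^*(I)(a)$. ■
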